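# CAST: Cascaded Audits Give the Near-Optimal Snapshot Frequency for Lightweight Stateless Clients under Drifting Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can counter unknown client participation by occasionally enforcing a *snapshot*, an expensive round of uniformly sampled clients. We determine how many snapshots are needed in smooth non-convex FL with anonymous, stateless clients that evaluate polylogarithmically many exact gradients per visit. Let $T=L\Delta/\epsilon^2$. Suppose that between snapshots every client keeps a fixed fraction $p\le 1/3$ of its uniform share, and that the unknown participation law drifts by at most $V$ in total. For small $\epsilon$, snapshot cohorts of size $\Omega(\sigma_G^2/\epsilon^2)$ and polynomially many client visits, the dimension-free minimax number of snapshots is
$$\widetilde\Theta\Big(\min\big\{T,\ \max\{T^{2/3},\,V^{\omega}T^{1-\omega}\}\big\}\Big),\qquad \omega=\frac1{3+\sqrt2}.$$
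The upper bound comes from a new algorithm, Cascaded Audits with SnapshoTs (CAST), in which each client computes its own correction weight from a few past audits. The lower bound covers all randomized gradient-based protocols in this model. The irrational exponent is the price of being lightweight: with polynomially many gradients per visit, $\omega$ is replaced by $1/3$.

## 1 Introduction

In cross-device FL, the server cannot decide who shows up and often cannot recognize a returning client (Kairouz et al., 2021). Averaging the updates that arrive then optimizes the wrong objective. The paper *FAST: Federated Average with Snapshot Unleashes Arbitrary Client Participation* proposed a remedy that needs no tracking. The server enforces uniform participation in a fraction $q$ of the rounds and accepts whoever comes in the others.

The proposal is valuable when $q$ is small, but its analysis does not say how small $q$ can be. Its non-convex theorem assumes a lower bound on $q$ that depends on the trajectory. Its strongly convex theorem needs $1-q$ to vanish with the learning rate. This leaves the following question.

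> **(Q)**: How rare can snapshots be if clients must stay lightweight and untracked, and participation changes over time?

We answer (Q), up to logarithmic factors, in the model of Section 3. Write
$$S^\star(T,V)=\min\big\{T,\ \max\{T^{2/3},\,V^{\omega}T^{1-\omega}\}\big\},\qquad \omega=1/(3+\sqrt2)\approx0.2265 .$$
Our contributions are as follows.

- **Algorithm.** Under a constant participation floor and total drift $V$, CAST finds an $\epsilon$-stationary point with $O(T)$ model updates and $\widetilde O(S^\star)$ snapshots. A visit costs $O(\log^{1.3}T)$ exact gradients. CAST needs large snapshot cohorts and polynomially many unenforced visits.
- **Lower bound.** For small $\epsilon$ and floor $p\le1/3$, every protocol with polylogarithmically many gradients per visit and polynomially many visits needs $\widetilde\Omega(S^\star)$ snapshots on some high-dimensional instance.
- **The price of being lightweight.** With polynomial local work, the optimal exponent is $1/3$. For $V=1$, heavy clients need $\widetilde\Theta(\epsilon^{-4/3})$ snapshots and lightweight clients need $\widetilde\Theta(\epsilon^{-1.546\ldots})$. For $V=0$ there is no polynomial gap.
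- **Adaptivity.** A variant does not need to know $V$ and stays correct under completely arbitrary participation.

Table 1: Snapshots needed for non-convex functions, with large snapshot cohorts.

| Method | Participation condition | Tracking or client state | Snapshots |
|---|---|---|---|
| Minibatch SGD | Uniform in every round | No | $O(T)$ |
| FAST | Trajectory-dependent bound on $q$ | No | Fraction $q$ of all rounds |
| FedAU, FedSWE | Clients return many times | Yes | None |
| CAST (Corollary 1) | Floor, drift $V$ | No | $\widetilde O(S^\star)$ |
| Lightweight lower bound (Theorem 2) | Floor, drift $V$ | No | $\widetilde\Omega(S^\star)$ |

## 2 Related Work

**Unknown Client Participation.** MIFA (Gu et al., 2021) stores past updates, and FedAU (Wang & Ji, 2024) estimates each client's participation rate. FedSWE (Xiang et al., 2026) handles non-stationary availability above a floor, but each client keeps a model and a counter. Wang & Ji (2022) need participation to balance out over time. Morishita (2026) reweights clients using observed covariates or known population summaries. We assume none of these resources.

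**Biased Proxies and Learned Weights.** Correcting a trusted anchor gradient by gradient differences is the idea of SVRG (Johnson & Zhang, 2013). Chayti & Karimireddy (2022) and Woodworth et al. (2023) apply it to a biased proxy whose Hessian is close to that of the objective. We assume no such closeness. Learning weights from a sequence of tests goes back to calibration and boosting (Deville & Särndal, 1992; Trevisan et al., 2009; Hardt & Rothblum, 2010; Gopalan et al., 2021). Jiang et al. (2025) learn a model of gradient differences online inside a non-convex method.

**Changing Environments.** Variation budgets and their cube-root rates appear in Besbes et al. (2015). Our weights borrow interval regret from Hazan & Seshadhri (2009) and multi-scale discounted gains from Kapralov & Panigrahy (2011). The new constraint is that a stateless client cannot replay the history of an online learner.

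**Lower Bounds.** The chains of Carmon et al. (2020) and Arjevani et al. (2023) hide the objective from the algorithm. Here the unenforced rounds sample every client, so the hiding must be done by the participation law. We combine moment matching with a tree embedding in the spirit of Bourgain (1986).

## 3 Snapshots and Drifting Participation

**Problem Formulation.** We minimize $F=\frac1M\sum_{i=1}^MF_i$ on $\mathbb R^d$ from $x_0=0$. The goal is an output with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. The server chooses between two kinds of rounds.

- In a *snapshot*, $m$ clients are drawn independently and uniformly.
- In a *free round*, $n\ge1$ clients are drawn independently from an unknown law $Q$. An adversary chooses $Q$ using the history before that round.

In a *visit*, a client receives a message, evaluates $\nabla F_i$ at up to $K$ points, possibly adaptively, and replies. Clients are anonymous and stateless, so a reply depends on the client only through these gradients. Messages may have any size.

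**Why Averaging Is Not Enough.** Take $F_\pm(x)=(x\mp1)^2/2$ and the fixed law $Q=(3/4,1/4)$. If each round is a snapshot with probability $q$, the mean FedAvg iterate converges to $(1-q)/2$, whereas the minimizer is $0$. Rare snapshots must therefore be used to correct the free rounds.

## 4 Cascaded Audits with Snapshots (CAST)

### 4.1 Algorithm Description

CAST takes a snapshot every $I$ steps. The snapshot supplies an anchor gradient and *audits* one random step of the cycle that just ended. Each audit defines a score that any client can compute from two gradients.

**Weights.** Let $B\in(I^2,2I^2]$ be a power of two, and put $\rho=2-\sqrt2$ and $\theta=(1+\sqrt2)/2$. Let $\ell_j$ be the largest power of two not exceeding $B^{\rho^{j-1}}$, and let $J$ be the last index with $\ell_J\ge2$. Set
$$W_0=1,\qquad W_j=4\sqrt{\ell_j}\,W_{j-1},\qquad \alpha_j=4/W_j\qquad(1\le j\le J+1).$$
Split $\{1,\dots,B\}$ into consecutive *level-$j$ blocks* of length $\ell_j$, and write $s\sim_jt$ if $s$ and $t$ share a block. Given scores $z_1,z_2,\ldots\in[-1,1]$, define
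$$w^0_t=1,\qquad w^j_t=w^{j-1}_t\Big(1+\alpha_j\sum_{s<t,\ s\sim_jt}(1-1/\ell_j)^{t-s}\,w^{j-1}_sz_s\Big),\qquad w_t=w^J_t. \tag{1}$$

Clients compute an estimate $\hat w_t$. Draw $s$ uniformly from the block of $t$ and replace the sum by $\ell_j$ times its $s$-th term, or by zero if $s\ge t$. Then estimate the two lower-level weights recursively and independently. By induction, $\hat w_t$ is unbiased, reads fewer than $2^J$ scores, and satisfies $|\hat w^j_t|\le W_{j-1}(1+\sqrt{\ell_j})\le W_j$. The server draws the indices and sends only the audits that are needed.

---
**Algorithm 1** CAST, with $S$ cycles and $R=SI$ steps

1. Set $\tilde x_1=x_0$. Take a snapshot to obtain the mean gradient $g_1$ at $\tilde x_1$.
2. For $s=1,\dots,S$, let $t=1+((s-1)\bmod B)$. If $t=1$, discard all stored audits. Then run lines 3–5.
3. ▶ *Free rounds.* For each of the $I$ steps $r$ of this cycle, run free rounds until at least $I^2W_J^2$ visits have occurred. Each visiting client $i$ returns $\hat w_t(i)\big(\nabla F_i(x_r)-\nabla F_i(\tilde x_s)\big)$. Let $v_r$ be $g_s$ plus the mean reply, and set $x_{r+1}=x_r-\eta v_r/\|v_r\|$, with $0/0=0$.
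4. ▶ *Snapshot.* Let $\tilde x_{s+1}$ be the current iterate, and draw a step $r_s$ of this cycle uniformly. Obtain the mean gradients $g_{s+1}$ at $\tilde x_{s+1}$ and $g'_s$ at $x_{r_s}$.
5. ▶ *Audit.* Let $e_s=(g'_s-v_{r_s})/\|g'_s-v_{r_s}\|$ and store $(e_s,x_{r_s},\tilde x_s)$. This defines the score $z_t(i)=\langle e_s,\nabla F_i(x_{r_s})-\nabla F_i(\tilde x_s)\rangle/(L\eta I)$.
---

A visit uses at most $2^{J+1}\le4(\log_2B)^{1.3}$ gradients, and the server needs only sums of replies. A step uses $O(I^7)$ visits, rounded up to whole rounds. When $I=1$ all differences vanish, and the free rounds are skipped.

### 4.2 Convergence Analysis

**Assumption 1 (Smoothness)** *Each $\nabla F_i$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$. We take $T=L\Delta/\epsilon^2\ge2$.*

**Assumption 2 (Bounded Gradient Dissimilarity)** *$\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_G$ for all $i$ and $x$.*

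**Assumption 3 (Floor and Drift)** *The laws $Q^{(1)},Q^{(2)},\dots$ of the free rounds always satisfy $Q^{(a)}(i)\ge p/M$ and $\sum_a\|Q^{(a+1)}-Q^{(a)}\|_1\le V$.*

**Theorem 1** (Convergence of CAST). *Let Assumptions 1–3 hold, and suppose that $I=1$ or*
$$R\ \ge\ 2I^3+1200\,V I^{3+\sqrt2}\log_2^3(2I). \tag{2}$$
*With $\eta=\sqrt{p\Delta/(33LR)}$, the iterates of CAST satisfy*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(x_r)\|\le\underbrace{12\sqrt{\frac{L\Delta}{pR}}}_{\text{Optimization error}}+\underbrace{\frac{6\sigma_G}{\sqrt m}}_{\text{Snapshot noise}}.$$

**Corollary 1** *Let Assumptions 1–3 hold with fixed $p$, and let $m\ge144\sigma_G^2/\epsilon^2$. Then CAST attains $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ with $O(T)$ steps and $O(S^\star(T,V)\log T)$ snapshots.*

**Remark 1** If $n\ge I^2W_J^2$, each step is one round. CAST then has the $O(T)$ round complexity of full-participation gradient descent, with snapshot frequency $\widetilde O(\max\{T^{-1/3},(V/T)^\omega\})$. No bound depends on $M$ or $d$.

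**Remark 2** Level 1 of (1) is a linear online learner. Its weights can be large, so a small change in participation can hurt it badly. Clipping would fix this, but computing clipped weights exactly requires the whole history. Instead, level 2 insures level 1 on a shorter time scale, level 3 insures level 2, and so on. The costs balance when $\rho^2=2(1-\rho)^2$, which is the source of $\sqrt2$.

### 4.3 Adaptive CAST

When $V$ is unknown, let $I$ run through the powers of two from about $T^{1/3}$ down to $1$. For each value, run CAST $\lceil\log_2(2/\delta)\rceil$ times from $x_0$ with target accuracy $\epsilon/8$. Check each output with one snapshot, and stop when the measured gradient norm is at most $\epsilon/2$.

**Corollary 2** *Let Assumptions 1 and 2 hold. Fix $p$, let $\delta\in(0,1)$, and let $m\ge c\,\sigma_G^2\epsilon^{-2}\log(T/\delta)$ for a large constant $c$. Under any participation in the free rounds, adaptive CAST returns a point with $\|\nabla F\|\le\epsilon$ with probability at least $1-\delta$. If Assumption 3 holds, then with the same probability it also uses $O(S^\star(T,V)\log T\log(2/\delta))$ snapshots.*

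## 5 Optimality of CAST

**Theorem 2** (Lower Bound). *There is an absolute constant $c$ with the following property. Consider a randomized protocol with at most $S$ snapshots, $N$ visits in total and $K$ gradients per visit. Put $\Gamma=(2K\log_2(NT))^c$, and suppose that $p\le1/3$ and $\sigma_G\ge\Gamma\epsilon T^{1/3}$. If the protocol attains $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 1–3, for all $d$ and $M$, then*
$$S\ \ge\ S^\star(T,V)/\Gamma-2 .$$

**Remark 3** Fix $L,\Delta,\sigma_G>0$, and let $K$ be polylogarithmic and $N$ polynomial in $T$. Since $\epsilon T^{1/3}=(L\Delta\epsilon)^{1/3}$, the condition on $\sigma_G$ holds for all small $\epsilon$. Theorem 2 then matches Corollary 1 up to logarithmic factors, for every $V\ge0$.

**Theorem 3** (Heavy Clients). *Let $S^\circ=\min\{T,\max\{1,V\}^{1/3}T^{2/3}\}$. Under the hypotheses of Corollary 1, $O(S^\circ)$ snapshots suffice with $K=O(T^{2/3})$. Conversely, Theorem 2 also holds with $S^\circ$ in place of $S^\star$ and with $\Gamma=(2\log_2(KNT))^c$.*

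## 6 Conclusion

For lightweight untracked clients above a participation floor, drift forces a snapshot frequency of about $(V/T)^{1/(3+\sqrt2)}$, and CAST attains it. Heavy local computation improves the exponent to $1/3$ and no further.

These are worst-case complexity results. CAST uses exact local gradients and many free visits. The lower bound concerns gradient access, and its instances have exponential dimension and doubly exponential population. The optimal number of free visits and the exact trade-off for intermediate $K$ remain open.

## A Proof of Theorems

### A.1 Lemmas

We use three known facts.

**Fact 1** (Lasry & Lions, 1986). *If $g:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and $\gamma>0$, there is $\tilde g$ with $|\tilde g-g|\le G\gamma$ whose gradient is $O(G/\gamma)$-Lipschitz. Moreover, $\nabla\tilde g(x)$ lies in the closed convex hull of the gradients of $g$ within distance $\gamma$ of $x$.*

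Here $\tilde g$ is the inf-convolution with parameter $2t$ followed by the sup-convolution with parameter $t=\gamma/(4G)$. For the last claim, note that a gradient of either envelope is a Clarke subgradient of its input at the optimizing point. These points are within distance $2tG$ and $tG$, respectively.

**Fact 2** (Aronszajn & Panitchpakdi, 1956; Kirk, 1998). *A Lipschitz map from a subset of a metric space into a finite metric tree extends to the whole space with the same constant.*

**Fact 3** *On the uniform cube, $\|f\|_2\le e^{\deg f}\|f\|_1$ and $\|\sum_{t\le\ell}z_t\|_q\le\sqrt{q\ell}$ for $q\ge2$ (O'Donnell, 2014, Chapter 9). A real polynomial $g$ of degree at most $\kappa$ satisfies $|g^{(j)}(0)|\le\kappa^j\max_{[-1,1]}|g|$ (V. A. Markov's coefficient bound).*

**Lemma 1** (Cascade). *Let $\Lambda=64B^\theta\log_2^3B$. For all scores, all $u\in\mathbb R$, all $k\le B$ and all intervals $\mathcal I\subseteq\{1,\dots,B\}$,*
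$$\text{(a)}\ \sum_{t\le k}w_tz_t\ge u\sum_{t\le k}z_t-\big(1+3(u-1)^2\big)\sqrt B,\qquad\text{(b)}\ \sum_{t\in\mathcal I}w_tz_t\ge-\Lambda .$$

**Proof:** Fix a level $j$ and a prefix of one of its blocks, indexed $1,\dots,k$. Write $\ell=\ell_j$, $\alpha=\alpha_j$ and $y_t=w^{j-1}_tz_t$. Then $w^j_t=w^{j-1}_t(1+b_t)$, where $b_1=0$ and $b_{t+1}=(1-1/\ell)(b_t+\alpha y_t)$. Put $\Sigma=\sum_{t=2}^{k+1}b_t^2$. Summing $(b_t+\alpha y_t)^2\ge(1+2/\ell)b_{t+1}^2$ gives
$$\alpha\sum b_ty_t\ge\tfrac12b_{k+1}^2+\frac\Sigma\ell-\frac{\alpha^2}2\sum y_t^2 .$$
We also have $\alpha\sum y_t=b_{k+1}+\frac1{\ell-1}\sum_{t=2}^{k+1}b_t$. Since $k\le\ell$ and $\ell\ge2$, Young's inequality yields
$$\alpha(u-1)\sum y_t\le\tfrac12b_{k+1}^2+\frac\Sigma{2\ell}+3(u-1)^2 .$$
Finally, $\alpha_{j+1}\le\alpha/4$ and $W_{j-1}^2=1/(\alpha^2\ell)$ imply
$$\alpha_{j+1}(w^j_t)^2\le\frac\alpha2(w^{j-1}_t)^2+\frac{b_t^2}{2\alpha\ell}.$$
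Define $G^j_t=w^j_tz_t-\alpha_{j+1}(w^j_t)^2$. The three displays combine to give
$$\sum G^j_t\ \ge\ u\sum w^{j-1}_tz_t-\alpha_j\sum(w^{j-1}_t)^2-\frac{3(u-1)^2}{\alpha_j}. \tag{3}$$
With $u=1$ this says $\sum G^j_t\ge\sum G^{j-1}_t$. With $u=0$ it gives $\sum G^j_t\ge-4/\alpha_j=-W_j$.

An interval that starts at a level-$j$ boundary is a union of prefixes of level-$i$ blocks for each $i\ge j$. On such an interval, therefore, $\sum w_tz_t\ge\sum G^J_t\ge\sum G^j_t$. Part (a) follows from (3) with $j=1$, since $\alpha_1=1/\sqrt B$.

For (b), cut $\mathcal I$ at its first level-$j$ boundary, for every $j$.

- The initial piece lies in one level-$J$ block and loses at most $\ell_JW_J\le W_{J+1}\ell_J/\ell_{J+1}$.
- For $2\le j\le J$, the piece between the level-$j$ and level-$(j-1)$ cuts meets at most $\ell_{j-1}/\ell_j$ level-$j$ blocks. It loses at most $W_j\ell_{j-1}/\ell_j$.
- A piece starting at $t=1$ loses at most $W_1=4\sqrt B$.

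Using $\theta=1/(2(1-\rho))$ and $\theta\rho^2=1-\rho$, we get
$$W_j\,\ell_{j-1}/\ell_j\le2\cdot4^jB^{\theta(1-\rho^j)+\rho^{j-2}(1-\rho)}=2\cdot4^jB^\theta .$$
The total loss is at most $4^{J+2}B^\theta$. Since $\rho^{J-1}\log_2B\ge1$, we have $2^J\le2(\log_2B)^{1.3}$, which proves (b). ∎

**Lemma 2** (Drifting Laws). *Let $P$ be uniform on $[M]$ and let $k\le B$. For any laws $Q_1,\dots,Q_k\ge pP$ and any scores $z_t:[M]\to[-1,1]$,*
$$\sum_{t\le k}\big(\mathbb E_Pz_t-\mathbb E_{Q_t}[w_tz_t]\big)\le\frac{7\sqrt B}p+\Lambda\sum_{t<k}\|Q_{t+1}-Q_t\|_1 .$$

**Proof:** Fix a client $i$ and put $q_i=\min_tQ_t(i)$. Write $Q_t(i)=q_i+\int_{q_i}^\infty\mathbf 1[Q_t(i)>\tau]\,d\tau$. Each maximal interval of $\{t:Q_t(i)>\tau\}$ has a crossing of level $\tau$ at one of its ends. The number of these intervals therefore integrates to at most $V_i=\sum_t|Q_{t+1}(i)-Q_t(i)|$.

Apply Lemma 1(b) to the intervals. Apply Lemma 1(a) to the constant part, with $u_i=P(i)/q_i\le1/p$. This gives
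$$\sum_tQ_t(i)w_t(i)z_t(i)\ge P(i)\sum_tz_t(i)-q_i(4+3u_i^2)\sqrt B-\Lambda V_i .$$
Sum over $i$, using $\sum q_i\le1$ and $\sum q_iu_i^2\le1/p$. ∎

### A.2 Proof of Theorem 1 and Its Corollaries

**Proof of Theorem 1:** Assume first that $I>1$. Consider a step $r$ of cycle $s$. Let $\delta_r(i)=\nabla F_i(x_r)-\nabla F_i(\tilde x_s)$, and let $\bar Q_r$ be the average law of the free rounds of this step. Then
$$\nabla F(x_r)-v_r=\big(\mathbb E_P\delta_r-\mathbb E_{\bar Q_r}[w_t\delta_r]\big)+\big(\nabla F(\tilde x_s)-g_s\big)-\xi_r,$$
where $\xi_r$ is an average of martingale differences. Each reply has norm at most $L\eta IW_J$, so $\mathbb E\|\xi_r\|\le L\eta$. Each snapshot estimate has expected error at most $\sigma_G/\sqrt m$.

At $r=r_s$, the choice of $e_s$ gives
$$\|\nabla F(x_r)-v_r\|\le\langle e_s,\nabla F(x_r)-v_r\rangle+2\|g'_s-\nabla F(x_r)\|.$$
Hence
$$\mathbb E\|\nabla F(x_{r_s})-v_{r_s}\|\le L\eta I\ \mathbb E\Big[\mathbb E_Pz_t-\mathbb E_{\bar Q_{r_s}}[w_tz_t]\Big]+L\eta+\frac{3\sigma_G}{\sqrt m}. \tag{4}$$
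Since $r_s$ is drawn after the cycle, the left side is the average expected error over the cycle.

The laws $\bar Q_{r_s}$ are averages over disjoint, successive sets of rounds. By convexity and the triangle inequality, their total drift is at most $V$. Lemma 2 is deterministic, so it applies on every sample path to each group of $B$ cycles. Condition (2) gives $S\ge B$ and $I^2\Lambda V\le R$. The bracket in (4) therefore sums over $s$ to at most
$$\frac{2S}B\cdot\frac{7\sqrt B}p+\Lambda V\le\frac{15S}{pI}.$$
It follows that
$$\frac1R\sum_r\mathbb E\|\nabla F(x_r)-v_r\|\le\frac{16L\eta}p+\frac{3\sigma_G}{\sqrt m}.$$
For $I=1$ we have $v_r=g_s$, and this bound holds without Assumption 3.

Smoothness gives the usual inequality for a normalized step:
$$F(x_{r+1})\le F(x_r)-\eta\|\nabla F(x_r)\|+2\eta\|\nabla F(x_r)-v_r\|+L\eta^2/2 .$$
After summing, the average expected gradient norm is at most $\Delta/(\eta R)+33L\eta/p+6\sigma_G/\sqrt m$. Substituting $\eta$ finishes the proof. ∎

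**Proof of Corollary 1:** Let $R_0=\lceil576T/p\rceil$. Take the largest power of two $I$ that satisfies (2) at $R_0$, or $I=1$ if there is none. Set $S=\lceil R_0/I\rceil$ and output a uniformly random iterate. Since $2I$ violates (2) at $R_0$, we have $1/I=O(\max\{T^{-1/3},(V/T)^\omega\log T\})$. Also $S\le R_0$. ∎

**Proof of Corollary 2:** By Hoeffding's inequality in Hilbert space, all checks are accurate to $\epsilon/4$ with probability at least $1-\delta/2$. In that case any accepted point is $\epsilon$-stationary, and any output with $\|\nabla F\|\le\epsilon/4$ is accepted.

Consider the first $I$ to which Theorem 1 applies. This happens at $I=1$ at the latest, whatever the participation. By Markov's inequality, each run at this $I$ outputs a point with $\|\nabla F\|\le\epsilon/4$ with conditional probability at least $1/2$. So all these runs fail with probability at most $\delta/2$. The snapshot counts up to this $I$ form a geometric series. ∎

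### A.3 Proof of Theorem 2

The proof has three parts. Lemma 3 builds slowly drifting laws that hide a bias from anyone who reads few bits of each client. Lemma 4 builds an objective in which a gradient reads few bits. Lemma 5 combines the two.

Fix a degree $\kappa\ge2$, and let $U$ denote the uniform law on a cube. For signed measures on a cube, write $\nu\equiv\nu'$ if they agree on all polynomials of degree at most $\kappa$. For a measure $\nu$ on $\{\pm1\}^k$, define a signed measure on $\{\pm1\}^{t-1}$ by
$$\partial_t\nu(y)=\sum_{z:\,z_{<t}=y}z_t\,\nu(z).$$
Thus $\partial_t\nu\equiv0$ says that bit $t$ is uniform and independent of any $\kappa$ earlier bits.

**Lemma 3** (Hiding a Bias). *For every $k$ and every power of two $B$, there are laws $P,Q_1,\dots,Q_k$ on $\{\pm1\}^k$ such that $P$ is rational with full support and*
$$\mathbb E_Pz_t\ge\frac1{300\kappa\sqrt B},\qquad Q_t\ge\frac P3,\qquad\partial_tQ_t\equiv0,\qquad\sum_t\|Q_{t+1}-Q_t\|_1\le\big(\lceil k/B\rceil-1\big)B^{-1/\sqrt2}.$$

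**Proof:** *Step 1: a block with a purely linear bias.* Let $|\mu|\le1/(8\kappa\sqrt\ell)$. We claim that there is a law $D=D_{\ell,\mu}$ on $\{\pm1\}^\ell$ whose bits have mean $\mu$ and whose multilinear moments of orders $2,\dots,\kappa+1$ vanish.

By Farkas' lemma, it suffices to show that $\mathbb E_Uf+\mu\,\mathbb E_U[f\sum_tz_t]\ge0$ for every $f\ge0$ of degree at most $\kappa+1$. With $q=2(\kappa+1)$, Hölder's inequality and Fact 3 give
$$\Big|\mathbb E_U\Big[f\sum_tz_t\Big]\Big|\le\sqrt{q\ell}\,\|f\|_1^{1-2/q}\|f\|_2^{2/q}\le e\sqrt{q\ell}\ \mathbb E_Uf .$$
Since $e\sqrt q\le8\kappa$, the claim follows. In a product of copies of $D$, for $t$ in block $i+1$,
$$\partial_t(D\otimes D\otimes\cdots)\equiv\mu\,D^{\otimes i}\otimes U. \tag{5}$$

*Step 2: a weakly biased past can be imitated with little mass.* We claim that for every $i$ there is a signed measure $\nu$ with
$$D^{\otimes i}-U\equiv\nu,\qquad\|\nu\|_1\le16\kappa|\mu|. \tag{6}$$
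By the Hahn–Banach theorem, it suffices to bound $|\mathbb E_{D^{\otimes i}}f-f(0)|$ for multilinear $f$ of degree at most $\kappa$ with $|f|\le1$ on the cube.

Let $\zeta=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^j=0$ for $j\ge2$. Let the vector $Z$ be constant on each block, with independent copies of $\zeta$ as its values. Comparing monomials shows that $\mathbb E_{D^{\otimes i}}f=\mathbb Ef(\mu Z)$.

The polynomial $g(a,b)=f(a\operatorname{Re}Z+b\operatorname{Im}Z)$ is bounded by $1$ on $[-\frac14,\frac14]^2$. Fact 3 gives $|\partial_a^j\partial_b^lg(0,0)|\le(4\kappa)^{j+l}$. Hence $|g(\mu,\mathrm i\mu)-g(0,0)|\le e^{8\kappa|\mu|}-1\le16\kappa|\mu|$, which proves (6).

*Step 3: the recursion.* A *schedule* of length $\ell$ is a sequence of nonnegative measures $N_1,\dots,N_\ell$ on $\{\pm1\}^\ell$ with $\partial_tN_t\equiv U$. Its *cost* is $\sum_{t=0}^\ell\|N_{t+1}-N_t\|_1$, where $N_0=N_{\ell+1}=0$. Let $c(\ell)$ be the least cost.

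Negating all bits gives measures $N^-_t$ with $\partial_tN_t^-\equiv-U$. Let $\nu=\nu^+-\nu^-$ be a signed measure on the bits that precede a block of length $\ell$. Inside that block, use the nonnegative measures
$$\nu^+\otimes N_t+\nu^-\otimes N^-_t, \tag{7}$$
with all later bits uniform, and use zero at other times. These measures have $\partial_t\equiv\nu\otimes U$ inside the block, and they cost at most $\|\nu\|_1c(\ell)$.

Now let $\ell'$ divide $\ell$, and take $\mu=1/(8\kappa\sqrt{\ell'})$. Hold the measure $\mu^{-1}D_{\ell',\mu}^{\otimes\ell/\ell'}$ fixed throughout, at cost $2/\mu$. By (5), it has $\partial_t\equiv D^{\otimes i}\otimes U$ in block $i+1$, where we want $U$. For each $i\ge1$, correct the difference using (6) and (7). This gives
$$c(\ell)\le16\kappa\sqrt{\ell'}+\Big(\frac\ell{\ell'}-1\Big)\frac2{\sqrt{\ell'}}\,c(\ell'), \tag{8}$$
where the second term is absent if $\ell'=\ell$.

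We show by induction that $c(\ell)\le100\kappa\ell^{\rho/2}$ for powers of two. Let $\ell'$ be the power of two in $[4\ell^\rho,8\ell^\rho)$. If $\ell'\ge\ell$, then $c(\ell)\le16\kappa\sqrt\ell\le46\kappa\ell^{\rho/2}$. Otherwise (8) gives
$$c(\ell)\le46\kappa\ell^{\rho/2}+200\kappa\,\ell\,(4\ell^\rho)^{(\rho-3)/2}\le96\kappa\ell^{\rho/2},$$
because $1+\rho(\rho-3)/2=\rho/2$. This is the same quadratic equation as in Remark 2.

*Step 4: the laws.* Take $\mu=1/(100\kappa\sqrt B)$, and let $P_\pm$ be the product of $\lceil k/B\rceil$ copies of $D_{B,\pm\mu}$. By (5) and (6), in each block the measure $\frac14(P_++P_-)$ has $\partial_t\equiv\nu\otimes U$ with $\|\nu\|_1\le8\kappa\mu^2$. In the first block $\nu=0$.

Cancel these terms with measures $N_t$ of the form (7). Each later block costs at most $800\kappa^2\mu^2B^{\rho/2}=0.08B^{-1/\sqrt2}$, which also bounds $\|N_t\|_1$. Put
$$Q_t=\tfrac14(P_++P_-)+N_t+\big(\tfrac12-\|N_t\|_1\big)U .$$
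Then $\partial_tQ_t\equiv0$ and $Q_t\ge\frac14(P_++U)$, and the drift is at most twice the total cost. Let $P$ be a sufficiently close rational approximation of $\frac12(P_++U)$, and keep the first $k$ bits. ∎

Next consider the binary tree of depth $H$, viewed as a metric space with unit edges and distance $d_{\mathcal T}$. We identify a leaf $\lambda$ with the set of edges on its root path.

**Lemma 4** (Tree Objective). *There are $A=(2\log_2(2H))^{O(1)}$, a dimension $d$, functions $\Psi$ and $\Phi_e$ on $\mathbb R^d$ (one for each edge $e$), and sets $\mathcal A(x)$ of at most 30 edges, such that:*

1. *$\nabla\Psi$ is $A$-Lipschitz. Each $\nabla\Phi_e$ is bounded and Lipschitz with absolute constants. If $e\notin\mathcal A(x)$, then $\Phi_e$ is constant near $x$.*
2. *For each leaf $\lambda$, the function $f_\lambda=\Psi+\sum_e\Phi_e-2\sum_{e\in\lambda}\Phi_e$ satisfies $f_\lambda(0)-\inf f_\lambda\le34H$.*
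3. *$\|\nabla f_\lambda(x)\|\ge1/A$ unless $\mathcal A(x)$ contains the last edge of $\lambda$.*

**Proof:** *Step 1: an embedding.* Write $|a|$ for the depth of a point $a$, and $a\wedge a'$ for the deepest common point of two root paths. Let $y_e(a)$ be the distance from the top of $e$ to $a$ if the root path of $a$ enters $e$, and $0$ otherwise. Let $r_e$ be the largest power of two dividing the depth of the lower end of $e$. Define $\iota(a)$ with two coordinates per edge:
$$\iota^0_e(a)=\min\{y_e(a),1\},\qquad\iota^1_e(a)=\min\{y_e(a),2r_e\}.$$
The map $\iota$ is affine on each edge. Its speed lies between $1$ and $\sigma=\sqrt{3+2\log_2H}$, since for each value of $r_e$ at most two coordinates $\iota^1_e$ move at a time. We need the following property.

$(*)$ For $0<u\le|a|$, the root path of $a$ has an edge $e$ with $u/4\le y_e(a)\le2r_e$, such that $y_e(a')\le y_e(a)-u/4$ whenever $|a|-|a\wedge a'|\ge u$.

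If $u\ge2$, take a power of two $r\in(u/4,u/2]$ and an edge with $r\mid r_e$ and $r\le y_e(a)\le2r$. Then $y_e(a')=0$. If $u<2$, take the edge that contains the point $u/2$ above $a$, choosing the upper edge at a vertex. Then either $y_e(a')=0$, or $a'$ lies on $e$ at least $u$ above $a$. This proves $(*)$.

Applying $(*)$ to the deeper of two points, with $u=d_{\mathcal T}(a,a')/2$, shows that $\|\iota a-\iota a'\|\ge d_{\mathcal T}(a,a')/8$.

*Step 2: the edge functions.* By Fact 2, $\iota^{-1}$ extends to an 8-Lipschitz map $\pi$ from $\mathbb R^d$ to the tree. Let $g_e(x)$ be the signed tree distance from $\pi(x)$ to the midpoint of $e$, taken positive below the midpoint. Smooth it by Fact 1 so that $|\tilde g_e-g_e|\le1/4$.

Fix a smooth step function $\chi$ that rises from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Fix a smooth $\varsigma:\mathbb R\to[-1,2]$ with bounded derivatives that is the identity on $[0,1]$. Set
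$$\Phi_e(x)=\chi(\tilde g_e)+\big(1-\chi(\tilde g_e)-\chi(-\tilde g_e)\big)\varsigma(x^0_e),\qquad\mathcal A(x)=\{e:|g_e(x)|\le3\}.$$
Then $|\mathcal A(x)|\le30$. For $e\notin\mathcal A(x)$, the function $\Phi_e$ equals $0$ or $1$ near $x$. Checking points on $e$, below $e$ and elsewhere shows that $\Phi_e\circ\iota=\iota^0_e$.

Hence $\varphi=\sum_e\Phi_e-2\sum_{e\in\lambda}\Phi_e$ satisfies $\varphi(\iota a)=d_{\mathcal T}(a,\lambda)-H$ and $\varphi\ge-30-4H$. Its gradient is bounded by $C_0$ and is $C_0$-Lipschitz, for an absolute constant $C_0\ge1$.

*Step 3: the distance to the tree has no small gradients.* Let $\varrho(x)$ be the distance from $x$ to the image of $\iota$. Put $\delta=1/(100C_0\sigma)$ and $\gamma=c_1\delta/\sigma^6$, with $c_1$ a small absolute constant. Let $\tilde\varrho$ be the smoothing of $\varrho$ at radius $\gamma$, and let $\mathcal N=\{a:\|x-\iota a\|\le\varrho(x)+2\gamma\}$. Off the tree, each gradient of $\varrho$ is the unit vector pointing away from a nearest point. So for $\varrho=\varrho(x)\ge\delta$, Fact 1 gives a finitely supported random $a\in\mathcal N$ with
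$$\big\|\nabla\tilde\varrho(x)-(x-\bar a)/\varrho\big\|\le2\gamma/\varrho,\qquad\bar a=\mathbb E\,\iota a. \tag{9}$$

We claim that $\|\nabla\tilde\varrho(x)\|\ge1/(1000\sigma^2)$. We may assume $\|x-\bar a\|\le\varrho/4$. Let $a^*$ be a deepest point of the support. Then $\|\iota a^*-\bar a\|\ge3\varrho/4$, while $\|\iota a^*-\iota a\|\le3\varrho$ always. So with probability at least $1/6$ we have $\|\iota a^*-\iota a\|\ge\varrho/4$, and therefore $|a^*|-|a^*\wedge a|\ge u:=\varrho/(8\sigma)$.

By $(*)$, some coordinate $\iota^1_e$ of $\iota a^*-\bar a$ is at least $u/24$. All coordinates of $\iota a^*-\bar a$ along the root path of $a^*$ are nonnegative, because $a^*$ is deepest. Move $a^*$ up by $s=u/(24\sigma^2)$ to a point $b$. The vector $\iota a^*-\iota b$ is nonnegative, is supported on that root path, has norm at most $\sigma s$, and equals $s$ in coordinate $\iota^1_e$. Therefore
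$$\varrho^2\le\|\iota b-x\|^2\le(\varrho+2\gamma)^2-\frac{su}{12}+2\sigma s\|x-\bar a\|+\sigma^2s^2 .$$
For small $c_1$ this forces $\|x-\bar a\|\ge u/(96\sigma)=\varrho/(768\sigma^2)$. The claim now follows from (9).

Define $\Psi=\psi(\tilde\varrho)$. Here $\psi=0$ up to $2\delta$, and $\psi'$ rises linearly to $1000\sigma^2(C_0+1)$ at $3\delta$ and then stays constant. Parts 1 and 2 follow. By the claim, $\|\nabla f_\lambda(x)\|\ge1$ whenever $\varrho(x)\ge4\delta$.

*Step 4: near the tree.* Let $\varrho(x)<4\delta$, and suppose that $\mathcal A(x)$ omits the last edge of $\lambda$. Let $v$ be a vertex nearest to $\pi(x)$, so that $v\ne\lambda$. All of $\mathcal N$ lies within $40\delta$ of $\pi(x)$, and hence at distance less than $1$ from $v$.

The edges at $v$ are segments leaving $\iota v$ in unit directions $\mathbf e_i$, where $\mathbf e_0$ leads toward $\lambda$. Call an edge *relevant* if it meets $\mathcal N$. Put $\tau_i=\max\{\langle x-\iota v,\mathbf e_i\rangle,0\}$ and $\varepsilon_1=\sqrt{20\delta\gamma}$.

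On a relevant edge, the point nearest to $x$ is not the far endpoint, so it is $\iota v+\tau_i\mathbf e_i$. Squared distances from $x$ to points of $\iota\mathcal N$ differ by at most $\varepsilon_1^2$. By Pythagoras, $|\tau_i-\tau_j|\le\varepsilon_1$ for relevant $i,j$. Likewise, each point $\iota v+s\mathbf e_j$ of $\iota\mathcal N$ has $|s-\tau_j|\le\varepsilon_1$. There are two cases.

- Some relevant $i\ne0$ has $\tau_i>0$. Take $\xi=-\mathbf e_i$. Every $a\in\mathcal N$ has $\langle x-\iota a,\xi\rangle\le s-\tau_i\le2\varepsilon_1$.
- There is no such $i$. Then edge $0$ is relevant, and we take $\xi=\mathbf e_0$. For $a\in\mathcal N$ on edge $0$, we have $\langle x-\iota a,\xi\rangle\le\tau_0-s\le\varepsilon_1$. For $a\in\mathcal N$ on another edge $j$, we have $\tau_j=0$, so $\langle x-\iota a,\xi\rangle\le\tau_0+s\le2\varepsilon_1$.

In both cases $\xi$ points toward $\lambda$ along an edge that passes within $5\delta$ of $x$. Thus $\langle\nabla\varphi(x),\xi\rangle\le-1/\sigma+5C_0\delta\le-3/(4\sigma)$. If $\varrho(x)<\delta$, then $\nabla\Psi(x)=0$. Otherwise (9) gives $\langle\nabla\Psi(x),\xi\rangle\le O(\sigma^2)(\varepsilon_1+\gamma)/\delta\le1/(4\sigma)$ for small $c_1$. So $\|\nabla f_\lambda(x)\|\ge1/(2\sigma)$, which proves part 3. ∎

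**Lemma 5** (Reduction). *Let $\kappa=30K$ and $\Gamma_0=(2\log_2(KNT))^{c_0}$, for a large absolute constant $c_0$. Let $P,Q_1,\dots,Q_k$ be laws on $\{\pm1\}^k$ such that $P$ is rational with full support, $\mathbb E_Pz_t\ge\beta$, $Q_t\ge P/3$, $\partial_tQ_t\equiv0$, and the drift is at most $V$. If $k\le\beta T/\Gamma_0$ and $\sigma_G\ge\Gamma_0\epsilon/\beta$, then every protocol with the resources and guarantee of Theorem 2 has $S\ge k-1$.*

**Proof:** *The instance.* Put $h=\lceil\log_2(120K(N+1))\rceil$ and apply Lemma 4 with $H=kh$. Draw a uniform leaf $\lambda$. A client type is a sign vector $(z_e)$ indexed by the edges.

We lift a law on $\{\pm1\}^k$ to a law on types as follows. Draw $r\in\{1,\dots,h\}$ uniformly, place bit $t$ on the edge of $\lambda$ at depth $(t-1)h+r$, and make all other signs independent and uniform. The lift of $P$ is rational with full support, so it is the type distribution of a finite population.

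*Phase $t$* consists of the free rounds after snapshot $t-1$, followed by snapshot $t$. Its free rounds use the lift of $Q_t$, divided equally among the clients of each type. Assumption 3 then holds.

For an edge $e$ at depth in $((t-1)h,th]$, put $\beta_e=\mathbb E_Pz_t/h$. The population mean of $z_e$ is $\beta_e\mathbf 1[e\in\lambda]$. A client of type $z$ has the loss
$$F_z(x)=3A\epsilon b\,\Big[\Psi+\sum_e\Big(1-\frac{2z_e}{\beta_e}\Big)\Phi_e\Big](x/b),\qquad b=\frac{c_2A^2h\epsilon}{\beta L}.$$
Thus $F(x)=3A\epsilon b\,f_\lambda(x/b)$. For a large constant $c_2$, every $F_z$ is $L$-smooth. The dissimilarity is $O(Ah\epsilon/\beta)$, and the initial gap is $O(A^3h^2k\epsilon^2/(\beta L))$. For large $c_0$, these are at most $\sigma_G$ and $\Delta$. Moreover, $\|\nabla F(x)\|\ge3\epsilon$ unless $\mathcal A(x/b)$ contains the last edge of $\lambda$.

*Each phase reveals at most $h$ edges.* Suppose that $S\le k-2$. A visit adaptively reads at most $\kappa$ signs of the client's type, and we give all of them to the server. We treat the output as one more free visit, which reads $\mathcal A(\hat x/b)$. A *hit* is a read, in phase $t$, of an edge of $\lambda$ deeper than $th$. If there is no hit, then $\|\nabla F(\hat x)\|\ge3\epsilon$.

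Modify the experiment so that, in phase $t$, the signs on $\lambda$ deeper than $th$ are fresh and uniform. The two experiments can be coupled to agree until the first hit, so they have the same probability of a hit.

In the modified experiment, the transcript through phase $t-1$ depends on $\lambda$ only through its first $(t-1)h$ edges. The same remains true after the free rounds of phase $t$. Indeed, the law of a visit's transcript depends only on moments of degree at most $\kappa$. Since $\partial_tQ_t\equiv0$, these moments do not change when bit $t$ is replaced by a fresh uniform bit. The rest of $\lambda$ is therefore still uniform, and each free read is a hit with probability at most $2^{-h}$.

For a visit in snapshot $t$, the law of the type is at most twice the law obtained by refreshing bit $t$. Each of its reads is thus a hit with probability at most $2\cdot2^{-h}$.

Altogether, a hit has probability at most $2\kappa(N+1)2^{-h}\le1/2$. So $\mathbb E\|\nabla F(\hat x)\|\ge3\epsilon/2$ for some $\lambda$, a contradiction. ∎

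**Proof of Theorem 2:** Let $I=T/S^\star$, let $B\in[I^2,2I^2)$ be a power of two, and put $k=\lfloor S^\star/\Gamma\rfloor$. We may assume $k\ge2$. Lemma 3 supplies laws with $\beta=\Omega(1/(KI))$.

By the definition of $S^\star$, either $I=T^{1/3}$ or $I^{3+\sqrt2}\ge T/V$. In the first case $k\le B$, so the drift is zero. In the second case the drift is at most
$$kB^{-1-1/\sqrt2}\le TI^{-3-\sqrt2}\le V .$$
Since $I\le T^{1/3}$, the other hypotheses of Lemma 5 hold for large $c$. Hence $S\ge k-1\ge S^\star/\Gamma-2$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Replace (1) by projected online gradient ascent. That is, $w_1=1$, and $w_{t+1}$ is $w_t+z_t/\sqrt B$ clipped to $[0,1/p]$. A client computes its weight and reply exactly with at most $2B$ gradients, and $1/p$ replaces $W_J$. For $u\in[0,1/p]$ and any interval starting at $t_0$, telescoping $(w_t-u)^2$ gives
$$\sum(u-w_t)z_t\le\tfrac12\sqrt B\,\big((u-w_{t_0})^2+1\big).$$
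So Lemma 1 holds for these $u$, which are the only ones used, with $\Lambda=\sqrt B/p^2$. The proof of Theorem 1 then needs only $R\ge2I^3(1+V/p^2)$. Choosing $I$ as in Corollary 1 gives $O(S^\circ)$ snapshots and $K\le4I^2=O(T^{2/3})$.

**Lower bound.** Let $I=T/S^\circ$ and $k=\lfloor S^\circ/\Gamma\rfloor$, and take an odd $B\in[I^2,3I^2]$. Split the bits into $\lceil k/B\rceil$ blocks of length $B$. Let $P_+$ be $U$ conditioned on every block having a positive sum, so that each bit has mean $\Omega(1/I)$. Let $P_+^{(t)}$ be the same law without the condition on the block of $t$.

Put $Q_t=\frac12(U+P_+^{(t)})$. Then $\partial_tQ_t=0$ exactly and $Q_t\ge\frac14(P_++U)$. The drift is at most $\lceil k/B\rceil-1$. This is zero if $I=T^{1/3}$, and at most $T/I^3\le V$ otherwise. Choose $P$ as in Step 4 of Lemma 3, keep the first $k$ bits, and apply Lemma 5 with $\beta=\Omega(1/I)$. ∎
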